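\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal AdaBoost with Decision Trees Converges on the Line\\ and Can Diverge in Every Higher Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimensions in which the normalized classifier of Optimal AdaBoost must converge when the hypotheses are decision trees with at most $k$ splits. On the line it converges for every training set without contradictory labels, under every tie-breaking rule, with no assumption on cycles or ties. The limit is an explicit multiple of the nearest neighbor rule and has maximum margin. Convergence is uniform and of exact order $1/t$, with a constant polynomial in the sample size. For every $k\geq1$ and every dimension $d\geq2$, we give a noiseless distribution with a density on whose samples the classifier and the margins diverge, except with exponentially small probability. This happens although the weights converge to a cycle.
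\end{abstract}

\section{Introduction}

The margins explanation of AdaBoost bounds the generalization error in terms of normalized margins \cite{sfbl}, so one wants to know whether these margins have limits and what the limits are. Rudin, Daubechies and Schapire \cite{rds} answered this for certain stable cycles, and showed that the limit need not have maximum margin. The general guarantee of R\"atsch and Warmuth \cite{rw} is about half of the maximum margin. Belanich and Ortiz \cite{bo} obtain convergence of the classifier under a no-ties condition on the trajectory. Wang \cite{wang} showed that the weights need not approach a cycle, and points out that this is consistent with convergence of the classifier.

Snedeker \cite{sned} states that the normalized classifier converges for all training sets and hypothesis classes. The argument shows that each normalized margin $a_t$ satisfies $a_{t+l}-a_t\to0$ for fixed $l$. This does not imply convergence, as $a_t=\sin\log t$ shows. We replace that statement by a sharp one for decision trees of any fixed size, stumps included. Theorem~\ref{thm:line} proves convergence on the line, with the limit and the rate. Theorem~\ref{thm:plane} shows that the statement is false in every other dimension, even for typical samples from a fixed distribution.

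\section{Preliminaries}

Let $S=((x_i,y_i))_{i=1}^n$ be a training set with $x_i\in\R^d$ and $y_i\in\{\pm1\}$, and fix $k\geq1$. The class $\HH$ consists of the $\pm1$-valued \textbf{decision trees} with at most $k$ splits. A split asks whether one coordinate is at most a threshold. As usual, each threshold is the midpoint of two consecutive distinct values of that coordinate in $S$. The case $k=1$ gives \textbf{decision stumps}.

We call $S$ \textbf{admissible} if no point occurs with both labels and no $h\in\HH$ is correct on all of $S$. The first condition holds almost surely for atomless features, with any amount of label noise. The second only excludes runs that stop after one iteration.

The \textbf{mistake dichotomy} of $h$ is $\eta=\langle y_ih(x_i)\rangle_{i=1}^n$, and its \textbf{edge} under a weight vector $\vec w$ is $\vec w\cdot\eta$. \textbf{Optimal AdaBoost} starts from the uniform vector $\vec w_0$. At iteration $t\geq0$ it picks any $h_t\in\HH$ of largest edge under $\vec w_t$. With $\eta_t$ the mistake dichotomy and $r_t$ the edge of $h_t$, it sets
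\begin{equation}\label{eq:update}
\alpha_t=\frac12\log\frac{1+r_t}{1-r_t},\qquad w_{t+1,i}=\frac{w_{t,i}}{1+r_t\eta_{t,i}}.
\end{equation}
The mistakes of $h_t$ have total weight $\err_t=(1-r_t)/2$ before the update and $1/2$ after it. The \textbf{combined classifier}, \textbf{normalization constant} and \textbf{normalized classifier} are
\[F_t=\sum_{v=0}^t\alpha_vh_v,\qquad A_t=\sum_{v=0}^t\alpha_v,\qquad f_t=F_t/A_t.\]
The \textbf{margin} of example $i$ is $\mar_{t,i}=y_iF_t(x_i)$, and its \textbf{normalized margin} is $\mar_{t,i}/A_t$. By \eqref{eq:update}, $w_{t+1,i}$ is proportional to $\exp(-\mar_{t,i})$. The \textbf{maximum margin} is the largest value of $\min_iy_if(x_i)$ over convex combinations $f$ of hypotheses.

\section{Formal Results}

We begin on the line. Through Proposition~\ref{prop:margins}, $d=1$ and $S$ is admissible.

\begin{definition}\label{def:blocks}
Place the distinct sample points around a circle in increasing order, and join neighbors by \textbf{links}. Given a labeling of these points, a link between consecutive points of the line is \textbf{active} if their labels differ. The link from the last point to the first is active if the product of their labels is $-(-1)^k$. Let $m$ be the number of active links of the true labeling. They cut the circle into $m$ \textbf{blocks}, indexed in order by $\Z/m\Z$. Put
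\[s=\frac{m-k}{2},\qquad\theta=\frac km,\qquad\Delta=m\log2+\log n.\]
\end{definition}

If a labeling has $c$ sign changes along the line, its number of active links is the least integer that is at least $c$ and has the parity of $k$. So a labeling comes from $\HH$ exactly when it has at most $k$ active links. It follows that $k+2\leq m\leq n$ and that $s$ is a positive integer.

\begin{lemma}\label{lem:blocks}
The mistake set of every hypothesis contains $s$ pairwise nonadjacent blocks, and every union of $s$ pairwise nonadjacent blocks is a mistake set. Hence, under positive weights, the mistake set of a best hypothesis is a lightest such union. The best edge is always at least $\theta$, and the maximum margin is $\theta$.
\end{lemma}
\begin{proof}
A mistake set $E$ is neither empty nor the whole circle, since $m>k$. Reversing the true labels on $E$ switches the status of the two end links of each maximal arc of $E$, and of no other link. An arc lowers the number of active links only if both of its end links were active, and then by $2$. The number must fall by at least $2s$, so at least $s$ maximal arcs are unions of blocks. Take one block from each. Conversely, reversing $s$ nonadjacent blocks leaves exactly $k$ active links.

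The average of the hypotheses given by the $m$ rotations of one such union has margin $1-2s/m=\theta$ on every example. So under any weights one of them has edge at least $\theta$. Under weights giving each block mass $1/m$, every edge is at most $\theta$, so no convex combination has a larger minimum margin.
\end{proof}

Write $E_t\subset\Z/m\Z$ for the set of blocks on which $h_t$ errs. Lower bounds on the weighted error also play a role in \cite{bo}; we need one in terms of $m$.

\begin{proposition}\label{prop:steps}
For all $t$ we have $\theta\leq\alpha_t\leq\Delta/2$.
\end{proposition}
\begin{proof}
First, $\alpha_t\geq r_t\geq\theta$. For the upper bound it suffices to show $\err_t\geq2^{-m}/n$. By \eqref{eq:update} each weight keeps at least half of its value in an iteration, so $\err_{t+1}\geq\err_t/2$. As $\err_0\geq1/n$, this settles $t<m$.

Let $t\geq m$. For each of the $m+1$ iterations $u\in[t-m,t]$ choose a heaviest block of $E_u$. Two iterations $u<v$ choose the same block. Its weight under $\vec w_{u+1}$ is at least $1/(2s)\geq1/n$. Therefore $\err_v\geq2^{-(v-u-1)}/n$, and $\err_t\geq2^{-(t-u-1)}/n\geq2^{-m}/n$.
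\end{proof}

Following \cite{sned}, we take logarithms of the weights. If block $j$ contains $n_j$ examples, put
\[X_t(j)=\log n_j+\sum_{v<t}2\alpha_v\one[j\in E_v],\qquad p_t(j)=X_t(j+1)-X_t(j-1).\]
The weight of block $j$ under $\vec w_t$ is proportional to $\exp X_t(j)$. In the coordinates $p_t$ the algorithm only moves mass from larger entries to smaller ones. This permits a subset-sum argument of the kind familiar from balancing games such as that of \cite{disks}.

\begin{lemma}\label{lem:subset}
For all $t$ and all $T\subseteq\Z/m\Z$,
\[\sum_{j\in T}p_t(j)\leq\Delta\,|T|\,(m-|T|).\]
\end{lemma}
\begin{proof}
Write $p(T)$ for the sum over $T$. The entries of $p_0$ sum to zero and are at most $\log n$ in absolute value. So $p_0(T)\leq\Delta\min(|T|,m-|T|)$, which gives the case $t=0$.

The complement of $E_t$ consists of maximal cyclic runs $a,a+1,\dots,b$. We have
\[p_{t+1}(j)-p_t(j)=2\alpha_t\bigl(\one[j+1\in E_t]-\one[j-1\in E_t]\bigr).\]
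Since $E_t$ has no adjacent blocks, the iteration transfers $2\alpha_t$ from entry $a$ to entry $b$ for each run of length at least two, and does nothing else. We claim that $p_t(a)\geq p_t(b)$.

Suppose the run has length two. Replacing $a-1$ by $a$ in $E_t$ preserves nonadjacency, so optimality gives $X_t(a-1)\leq X_t(a)$. Likewise $X_t(b+1)\leq X_t(b)$. Thus
\[p_t(a)-p_t(b)=X_t(a)-X_t(a-1)+X_t(b)-X_t(b+1)\geq0.\]
If the run is longer, we may instead replace $a-1$ by $a+1$, or $b+1$ by $b-1$. This gives $p_t(a)\geq0\geq p_t(b)$ and proves the claim.

The pairs $\{a,b\}$ are disjoint, so we can make the transfers one at a time. Suppose $p$ satisfies all the inequalities and $p(a)\geq p(b)$. A transfer from $a$ to $b$ raises $p(T)$ only if $b\in T$ and $a\notin T$. In that case, with $l=|T|$,
\begin{align*}
2p(T)&\leq p(T\cup\{a\})+p(T\setminus\{b\})\\
&\leq\Delta\bigl[(l+1)(m-l-1)+(l-1)(m-l+1)\bigr]=2\Delta\bigl[l(m-l)-1\bigr].
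\end{align*}
The transfer adds $2\alpha_t\leq\Delta$, so the inequality for $T$ survives.
\end{proof}

\begin{proposition}\label{prop:margins}
For all $t$ and $i$ we have $|\mar_{t,i}-\theta A_t|\leq(m^2+2)\Delta$.
\end{proposition}
\begin{proof}
Put $R=m^2\Delta/4$. If $j'$ can be reached from $j$ by steps of $2$, then $X_t(j')-X_t(j)$ is a sum of entries of $p_t$ with distinct indices. By Lemma~\ref{lem:subset} it is at most $R$. For odd $m$ this covers all pairs.

For even $m$ it covers pairs of equal parity. Let $G_t$ be the mean of $X_t$ over even blocks minus its mean over odd blocks. Then $|G_0|\leq\Delta$ and $|G_{t+1}-G_t|\leq\Delta$. If $G_t>2R$, every even block is strictly heavier than every odd block. There are more than $s$ odd blocks and they are nonadjacent, so $E_t$ contains only odd blocks and $G_{t+1}<G_t$. The case $G_t<-2R$ is symmetric. By induction $|G_t|\leq2R+\Delta$.

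For either parity, any two entries of $X_t$ therefore differ by at most $4R+\Delta=(m^2+1)\Delta$. So any two entries of $Y=X_{t+1}-X_0$ differ by at most $(m^2+2)\Delta$. An example in block $j$ has margin $A_t-Y(j)$, and the mean of this quantity over $j$ is $A_t-2sA_t/m=\theta A_t$.
\end{proof}

We now turn to $d\geq2$. Almost all of the weight will lie near the diagonal, where the algorithm follows a stable one-dimensional cycle of period $23$. We call this the \textbf{clock}. It determines the coefficients and the places where the diagonal is cut, but not the coordinates used for the cuts. Eight light clusters off the diagonal will make that choice.

\begin{definition}
Let $\sigma_j=(-1)^j$ for $0\leq j\leq22$. Indices of vectors in $\R^{23}$ are read modulo $23$, so $\sigma_{-1}=\sigma_0=1$. On positive probability vectors define the \textbf{clock map} $\Phi$ by
\[\Phi(u)_{j-1}=\frac{u_j}{1+\sigma_j\,(\sigma\cdot u)}.\]
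Fix $r\in(0,1)$ with $(1+r)(1-r^2)^{11}=1$. It exists because the left side exceeds $1$ for small $r>0$ and vanishes at $1$. Put
\[q=1-r^2,\qquad\alpha=\tfrac12\log\tfrac{1+r}{1-r},\qquad\lambda=\exp\alpha,\]
\[u^*_{2l}=\tfrac12r(1+r)q^l\quad(0\leq l\leq11),\qquad u^*_{2l+1}=\tfrac12rq^{l+1}\quad(0\leq l\leq10).\]
\end{definition}

The equation for $r$ gives $2\alpha=-23\log q$. Comparing coefficients in $-\log q=\sum_{l\geq1}r^{2l}/l$ and $r\alpha=\sum_{l\geq1}r^{2l}/(2l-1)$ gives $(2-r^2)(-\log q)<2r\alpha\leq-2\log q$. Hence
\begin{equation}\label{eq:r}
2-r^2<23r\leq2,\qquad\alpha\leq\tfrac12\log\tfrac{25}{21}<\tfrac1{10},\qquad\sqrt q=\lambda^{-1/23}.
\end{equation}

\begin{proposition}\label{prop:stable}
The vector $u^*$ is a fixed point of $\Phi$ with $\sigma\cdot u^*=r$. There are a norm and a number $\vartheta<1$ such that $\|\Phi(u)-u^*\|\leq\vartheta\|u-u^*\|$ for all probability vectors $u$ near $u^*$.
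\end{proposition}
\begin{proof}
Since $q^{11}=1/(1+r)$, the even entries of $u^*$ sum to $(1+r)/2$ and the odd entries to $(1-r)/2$. Also
\begin{equation}\label{eq:fixed}
u^*_j=(1+\sigma_jr)\,u^*_{j-1}\qquad\text{for all }j,
\end{equation}
which proves the first statement.

In the coordinates $\xi=\log u$, taken modulo constant vectors, $\Phi$ is the map $\xi\mapsto\Pi(\xi-a(\xi)\sigma)$. Here $(\Pi\xi)_{j-1}=\xi_j$ and
\[a(\xi)=\frac12\log\frac{\sum_{j\text{ even}}\exp\xi_j}{\sum_{j\text{ odd}}\exp\xi_j}.\]
At the fixed point $\partial a/\partial\xi_j=\sigma_jv_j$, where $v_j=u^*_{j-1}$. The derivative on $\R^{23}$ is thus $D=\Pi-\Pi\sigma\,(\sigma_jv_j)_j^{\mathsf T}$, and it fixes constant vectors. It suffices to show that $1$ is a simple eigenvalue of $D$ and that all others lie in the open unit disc.

For $\nu\neq-1$ with $\nu^{23}\neq1$, substitution shows that $(\nu I-\Pi)^{-1}\Pi\sigma$ has entries
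\[\frac1{\nu+1}\Bigl(\frac{2\nu^{j+1}}{\nu^{23}-1}-\sigma_j\Bigr),\qquad0\leq j\leq22.\]
The determinant formula for a rank-one perturbation, with $\sum_jv_j=1$, gives
\begin{equation}\label{eq:char}
\det(\nu I-D)=-\frac{\nu P(-\nu)}{\nu+1},\qquad P(x)=x^{23}+1-2\sum_{j=0}^{22}v_jx^j.
\end{equation}
We have $2v_{2l}=rq^l$ and $2v_{2l+1}=r(1+r)q^l$. Summing the geometric series yields
\[G(x):=(qx^2-1)P(x)=x^{23}P_1(x)+P_2(x),\]
\[P_1(x)=qx^2-r(1-r)x-(1+r),\qquad P_2(x)=qx^2+r(1+r)x-(1-r).\]
As $P_1(1)=-2r$ and $P_1(-1)=-2r^2$ are negative, both roots of $P_1$ are real and lie outside $[-1,1]$. For $|x|=1$, expanding gives
\begin{equation}\label{eq:circle}
|P_1(x)|^2-|P_2(x)|^2=8rq\,(\operatorname{Im}x)^2\geq0.
\end{equation}
By Rouch\'e's theorem, $x^{23}P_1+\tau P_2$ has $23$ roots in the open unit disc for $0\leq\tau<1$. Letting $\tau\to1$, we see that $G$ has at least $23$ roots in the closed disc. The roots $\pm q^{-1/2}$ are outside it, so all roots of $P$ are in it. By \eqref{eq:circle}, only $\pm1$ can be roots on the unit circle. Neither is a multiple root, because
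\[G'(1)=2(2-r^2-23r)\quad\text{and}\quad G'(-1)=2r(1-23r)\]
are nonzero by \eqref{eq:r}. In \eqref{eq:char} the root $x=1$ is cancelled by the denominator, and the root $x=-1$ gives the simple eigenvalue $1$.
\end{proof}

Consider the points $i=0,1,\dots,23k$ with labels $(-1)^i$. For $1\leq g\leq23$, give them the weights $\omega^g_i=u^*_{i-g}/k$, halved at the two ends $i=0$ and $i=23k$. These weights sum to $1$. Define the labeling
\[\phi_g(i)=(-1)^i\sigma_{i-g}=(-1)^{g+\lfloor(i-g)/23\rfloor}.\]
It changes sign between $g'-1$ and $g'$ exactly for $g'\in\Gamma_g=\{g,g+23,\dots,g+23(k-1)\}$, and it is correct at both points next to each change.

\begin{lemma}\label{lem:best}
Under the weights $\omega^g$, the labeling $\phi_g$ has edge $r$. Every other labeling with at most $k$ sign changes has a smaller edge.
\end{lemma}
\begin{proof}
Put $\rho_l=\sum_{j=0}^{22}u^*_j\sigma_{j-l}$, so that $\rho_0=r$. The sum $\sigma_j+\sigma_{j-1}$ is $2$ for $j\equiv0$ and $0$ otherwise, so $\rho_l+\rho_{l+1}=2u^*_l$. By \eqref{eq:fixed}, $\rho_{l+2}-\rho_l=2\sigma_{l+1}ru^*_l$. Therefore
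\[\rho_0>\rho_2>\dots>\rho_{22},\qquad\rho_1<\rho_3<\dots<\rho_{21}<\rho_{23}=\rho_0.\]

The blocks of Definition~\ref{def:blocks} are here the residues modulo $23k$. By Lemma~\ref{lem:blocks}, a best mistake dichotomy $\eta$ has $\eta_{i-1}+\eta_i=2$ for exactly $k$ residues $i$, and $\eta_{i-1}+\eta_i=0$ for the rest. Its edge is
\[\frac1k\sum_{i\bmod23k}\eta_i\,\frac{\rho_{i-g}+\rho_{i-g+1}}2=\frac1k\sum_{i\bmod23k}\rho_{i-g}\,\frac{\eta_{i-1}+\eta_i}2\leq r.\]
Equality holds exactly when those $k$ residues form $\Gamma_g$, that is, when $\eta_i=\sigma_{i-g}$.
\end{proof}

Next we describe the light clusters in a model where every coefficient equals $\alpha$.

\begin{definition}
Iteration $t=23N+g-1$, with $1\leq g\leq23$, is \textbf{slot} $g_t=g$ of \textbf{sweep} $N$. Eight \textbf{sites} $e$ have the following labels and intervals.
\[
\begin{array}{c|cccccccc}
e&1&2&3&4&5&6&7&8\\\hline
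y_e&+&-&+&-&+&-&+&-\\
{[a_e,b_e]}&[1,4]&[3,9]&[8,13]&[14,15]&[15,16]&[16,17]&[9,15]&[9,23]
\end{array}
\]
Let $C_g$ be the set of these sites whose interval contains $g$; it is never empty. There is also an unlabeled \textbf{test site} $e=0$ with interval $[9,9]$. Given signs $z_t\in\{\pm1\}$, put
\[\chi_t(e)=\begin{cases}(-1)^{g_t}&\text{if }g_t<a_e,\\z_t&\text{if }a_e\leq g_t\leq b_e,\\-(-1)^{g_t}&\text{if }g_t>b_e.\end{cases}\]
For $1\leq e\leq8$, the \textbf{score} with initial value $\mu_e(0)$ is $\mu_e(t)=\mu_e(0)+y_e\sum_{v<t}\chi_v(e)$.
\end{definition}

We write $Z_g$ for the sign $z_t$ in slot $g$ of the sweep under discussion. The sum of $\chi_t(e)$ over a sweep is
\begin{equation}\label{eq:sweep}
\sum_{g=a_e}^{b_e}Z_g+\one[b_e\text{ even}]-\one[a_e\text{ even}].
\end{equation}

\begin{lemma}\label{lem:model}
There are initial scores, signs $z_t$ and a constant $c>0$ with these properties.
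\begin{enumerate}
\item[(a)] For all $t$, $\;z_t\sum_{e\in C_{g_t}}y_e\lambda^{-\mu_e(t)}\geq c\sum_{e\in C_{g_t}}\lambda^{-\mu_e(t)}$.
\item[(b)] For $1\leq e\leq8$, $\;\mu_e(t)\geq5t/69-O(1)$.
\item[(c)] The average of $Z_9$ over the first $N$ sweeps has upper limit $1/3$ and lower limit $-1/3$. The average of $Z_{15}$ tends to $1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sites $1,2,3$ will store a sign $\zeta$, sites $4,5,6$ will count sweeps modulo $3$, and sites $7,8$ will take turns reversing $\zeta$. We first prescribe all the signs and then verify (a).

\emph{The signs.} Set $Z_g=+1$ in slots $1,2$ and $10$--$13$. Set $Z_g=-1$ in slots $5$--$7$, $14$ and $17$--$23$. Let $M_e$ be the score of site $e$ just before slot $a_e$. Its value in sweep $0$ can be chosen freely through $\mu_e(0)$. By \eqref{eq:sweep}, the increments from one sweep to the next are
\begin{equation}\label{eq:inc}
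\begin{array}{ll}
M_1:\ 3+Z_3+Z_4,&M_2:\ 3-Z_3-Z_4-Z_8-Z_9,\\
M_3:\ 3+Z_8+Z_9,&M_4:\ 2-Z_{15},\\
M_5:\ 1+Z_{15}+Z_{16},\qquad&M_6:\ 2-Z_{16},\\
M_7:\ 3+Z_9+Z_{15},&M_8:\ 4-Z_9-Z_{15}-Z_{16}.
\end{array}
\end{equation}

Put $I=M_4+1-M_5$ and $J=M_6-M_5$, and start from $(I,J)=(1,2)$. For $N\equiv0,1,2\pmod3$ respectively, let
\[(Z_{15},Z_{16})=(1,1),\ (-1,1),\ (1,-1).\]
By \eqref{eq:inc}, $(I,J)$ then runs periodically through $(1,2),(-1,0),(1,0)$.

Put $U=M_2-M_1-2$ and $V=M_2+3-M_3$, and start from $(U,V)=(-3,-3)$ and $M_3=0$. The sweeps are grouped into \emph{phases} with alternating signs $\zeta$, the first being $+1$. A phase has one opening sweep, then middle sweeps, then one closing sweep:
\[
\begin{array}{l|c|c|c}
&(U,V)&(Z_3,Z_4,Z_8,Z_9)&\text{next }(U,V)\\\hline
\text{opening}&(-3\zeta,-3\zeta)&(-\zeta,-\zeta,-\zeta,\zeta)&(\zeta,-\zeta)\\
\text{middle}&(\zeta,-\zeta)&(\zeta,-\zeta,-\zeta,\zeta)&(\zeta,-\zeta)\\
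\text{closing}&(\zeta,-\zeta)&(\zeta,-\zeta,-\zeta,-\zeta)&(3\zeta,3\zeta)
\end{array}
\]
The last column follows from \eqref{eq:inc}. In particular, a closing sweep produces the opening state of the next phase.

\emph{The lengths of the phases.} Put $H=M_3-\zeta/2$. It increases by $3-\zeta$ after a closing sweep and by $3$ otherwise, so $H=3N+O(1)$. Define $\kappa$ by $\lambda^{-\kappa}=\lambda^{1/2}-\lambda^{-1/2}$. As $\alpha<1/10$, the right side is less than $\exp(-2)$, so $\kappa>20$. Define the \emph{levels}
\[L_7=M_7-H-\kappa,\qquad L_8=M_8-H-\kappa.\]
Start from $L_7=1/2$ and $L_8=D_0$, with $D_0\in\Z+1/2$ large. Both levels stay in $\Z+1/2$. In a sweep that is not closing, their increments for $N\equiv0,1,2$ are
\[
\begin{array}{c|c|c}
&L_7&L_8\\\hline
\zeta=+1&2,\ 0,\ 2&-2,\ 0,\ 0\\
\zeta=-1&0,\ -2,\ 0&0,\ 2,\ 2
\end{array}
\]
In a closing sweep each changes by at most $3$. Call the level of the site with label $-\zeta$ \emph{falling} and the other one \emph{rising}. We declare a sweep to be closing when its falling level is negative. That level is then $-1/2$ or $-3/2$, so the next phase opens with a rising level of absolute value at most $9/2$.

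If a phase opens with falling level $D$, the table shows that it lasts $3D/2+O(1)$ sweeps and closes with rising level $2D+O(1)$, where the constants are absolute. The falling levels at successive openings thus satisfy $D_{j+1}=2D_j+O(1)$. For $D_0$ large they increase, and $D_j/2^j$ has a positive limit. So the phases are well defined, their lengths are asymptotic to a constant times $2^j$, and both levels are always at least $-9/2$.

We have $Z_9=\zeta$ in all but one sweep of each phase. The running average of $\zeta$ is monotone within a phase, and at the end of a phase it equals
\[\zeta\,\frac{1-\frac12+\frac14-\cdots}{1+\frac12+\frac14+\cdots}+o(1)=\frac\zeta3+o(1).\]
This proves (c), the statement about $Z_{15}$ being immediate.

The scores of sites $1,2,3$ are $3N+O(1)$, and those of $7,8$ are at least $3N-O(1)$. Those of $4,5,6$ are $B+5N/3+O(1)$, where $B$ is the initial value of $M_5$. This proves (b). The number $B$ is still free, and the $O(1)$ terms just written do not depend on it.

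\emph{Verification of (a).} Call $\lambda^{-\mu_e}$ the weight of site $e$. In slots $1$, $2$, $5$--$7$ and $17$--$23$, all sites of $C_g$ have label $Z_g$.

In slots $3$, $4$ and $8$, the set $C_g$ has one site of each label. The score of the negative site minus that of the positive site is $U$, $U-2Z_3$ and $V-Z_3-Z_4$ respectively. By the table this is a nonzero integer of sign $Z_g$. So the site with label $Z_g$ is heavier by a factor of at least $\lambda$.

The same holds for sites $4,5$ in slot $15$ and sites $5,6$ in slot $16$, where the differences are $I$ and $J-Z_{15}$. In slot $14$, site $4$ has label $Z_{14}$. The only other sites in these three slots are $7$ and $8$. Taking $B$ sufficiently negative makes their weights an arbitrarily small fraction of those of $4,5,6$, uniformly in time.

In slot $9$ we have $C_9=\{2,3,7,8\}$. Site $3$ has score $M_3+Z_8=H-\zeta/2$. Site $2$ has score $H+\zeta/2$, because $V-Z_3-Z_4-2Z_8=\zeta$. Therefore
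\[\zeta\sum_{e\in C_9}y_e\lambda^{-\mu_e}=\lambda^{-H-\kappa}\bigl(1+\lambda^{-L_{\rm rising}}-\lambda^{-L_{\rm falling}}\bigr).\]
The bracket is at least $1-\lambda^{-1/2}$ in a sweep that is not closing. In a closing sweep it is at most $-(\lambda^{1/2}-1)/2$, provided $D_0$ is large. The total weight of $C_9$ is $O(\lambda^{-H})$, so (a) holds here.

In slots $10$--$13$ we have $C_g=\{3,7,8\}$, and only site $8$ is negative. Scores have moved by at most $4$ since slot $9$. So $\mu_3\leq H+9/2$ and $\mu_8\geq H+\kappa-17/2>\mu_3+1$, which gives (a).
\end{proof}

\begin{definition}
Let $d\geq2$. The \textbf{clock cubes} are $K_i=(i,\dots,i)+[-\frac14,\frac14]^d$ for $0\leq i\leq23k$, with labels $(-1)^i$. For $0\leq e\leq8$, let $c_e\in\R^d$ have second coordinate $b_e$ and all other coordinates $a_e-1$, and put $Q_e=c_e+[-\frac18,\frac18]^d$. The \textbf{light cubes} are $Q_1,\dots,Q_8$, with labels $y_e$.

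The distribution $\mathcal D_\varepsilon$ is uniform within each clock cube and each light cube. It gives $K_i$ probability $(1-\varepsilon)\omega^1_i$. It divides probability $\varepsilon$ among the light cubes in proportion to $\lambda^{-\mu_e(0)}$, with the scores of Lemma~\ref{lem:model}.

The \textbf{corners} of $K_i$ are $(i,\dots,i)+[-\frac14,-\frac18)^d$ and $(i,\dots,i)+(\frac18,\frac14]^d$. A sample from $\mathcal D_\varepsilon$ is \textbf{typical} if the frequency of each of these labeled cubes is within a factor $\exp(\pm\varepsilon)$ of its probability, and each corner holds at least a fraction $\beta=4^{-d}/2$ of the sample points of its cube.
\end{definition}

Say that a tree has \textbf{type} $(g,j)$ if it equals $\phi_g(i)$ on the sample points of each $K_i$, and equals $\phi_g(c_{e,j})$ on all of $Q_e$ for $0\leq e\leq8$. Here $c_{e,j}$ is coordinate $j$ of $c_e$. For a typical sample every type occurs in $\HH$: split on coordinate $j$ between $K_{g'-1}$ and $K_{g'}$ for each $g'\in\Gamma_g$. On $Q_e$, a tree of type $(g_t,j)$ takes the value $\chi_t(e)$, computed with the sign $z_t=(-1)^{g_t}$ if $j=2$ and with the opposite sign otherwise.

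\begin{lemma}\label{lem:trees}
There is $\delta_0>0$, depending only on $k$ and $d$, with the following property. Let a typical sample carry a positive weight vector that is constant within each clock cube. Suppose the total weights $W_i$ of these cubes satisfy $\sum_i|W_i-\omega^g_i|\leq\delta_0$. Then every tree of largest edge has type $(g,j)$ for some $j$.
\end{lemma}
\begin{proof}
Call a sequence of points a \emph{chain} if it increases in every coordinate. The region of a node of a tree is a box, so it meets a chain in consecutive terms. In particular, each $h\in\HH$ has at most $k$ sign changes along a chain.

Choose one sample point uniformly from each clock cube. These points form a chain. The light cubes have total weight at most $\delta_0$, so the edge of $h$ is within $2\delta_0$ of its expected edge on this chain under $\omega^g$. Let $\gamma>0$ be the least gap, over all $g$, between the best and second best edges in Lemma~\ref{lem:best}. If $h$ differs from $\phi_g(i)$ on at least a fraction $\beta$ of the sample points of some $K_i$, its edge is at most $r-\beta\gamma+2\delta_0$. Trees of type $(g,j)$ have edge at least $r-2\delta_0$. Take $\delta_0<\beta\gamma/4$.

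Now let $h$ have largest edge. Each corner of each $K_i$ then contains a sample point where $h=\phi_g(i)$. One such point from every corner gives a chain along which $h$ has exactly $k$ sign changes. So $h$ has $k+1$ leaves, which meet the chain in its $k+1$ constant stretches. The splits therefore correspond one-to-one to the elements $g'\in\Gamma_g$: the split for $g'$ separates the chosen upper corner point of $K_{g'-1}$ from the chosen lower corner point of $K_{g'}$. Its threshold lies in $(g'-\frac78,g'-\frac18)$.

Move each threshold to $g'-\frac12$, and call the new tree $h'$. It is constant on every cube and labels the sample as some member of $\HH$ does. It agrees with $h$ on the chain, so $h'=\phi_g(i)$ on $K_i$. It also agrees with $h$ on every $Q_e$, and on every clock cube other than $K_{g'-1}$ and $K_{g'}$ for $g'\in\Gamma_g$. On these last cubes $h'$ is correct. Since $h$ is optimal, $h=h'$ on the sample.

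Finally, let $j$ be the coordinate of the split for $g$. All other thresholds of $h'$ exceed $23$, while $c_e\in[0,23]^d$. So $c_e$ reaches the same leaf of $h'$ as $(c_{e,j},\dots,c_{e,j})$, and $h=h'=\phi_g(c_{e,j})$ on $Q_e$.
\end{proof}

\begin{proposition}\label{prop:follow}
Let $\varepsilon>0$ be small enough in terms of $k$ and $d$, and take the signs $z_t$ of Lemma~\ref{lem:model}. On every typical sample and at every iteration $t$, each tree of largest edge equals $\phi_{g_t}(i)$ on the sample points of $K_i$ and equals $\chi_t(e)$ on $Q_e$ for $0\leq e\leq8$. Moreover, $\sum_t|\alpha_t-\alpha|<\infty$.
\end{proposition}
\begin{proof}
We choose $\delta\in(0,1)$ small and then $\varepsilon\leq\delta$ much smaller. Implied constants depend only on $k$ and $d$. Assume inductively that the trees before iteration $t$ are as claimed and that $\sum_{v<t}|\alpha_v-\alpha|\leq\delta$.

For $v\leq t$, give example $i$ the unnormalized weight $\exp(-\mar_{v-1,i})/n$, where $\mar_{-1,i}=0$. These weights are constant within each cube. Suppose for a moment that all frequencies equal their probabilities and all coefficients equal $\alpha$. By \eqref{eq:fixed} and the identity $\lambda^{-\sigma_j}=\sqrt q/(1+\sigma_jr)$, the cubes would then have total weights
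\[(1-\varepsilon)\,q^{v/2}\omega^{g_v}_i\quad\text{for }K_i,\qquad\frac{\varepsilon\lambda^{-\mu_e(v)}}{\sum_{e'=1}^8\lambda^{-\mu_{e'}(0)}}\quad\text{for }Q_e.\]
The actual totals are within a factor $\exp(\pm2\delta)$ of these. By Lemma~\ref{lem:model}(b) and \eqref{eq:r}, the total normalized weight $\ell_v$ of the light cubes satisfies
\begin{equation}\label{eq:light}
\ell_v=O\bigl(\varepsilon\lambda^{-2v/69}\bigr).
\end{equation}
The normalized weight of $K_i$ is $\omega^{g_v}_i+O(\delta)$.

For small $\delta$, Lemma~\ref{lem:trees} therefore applies at iteration $t$. On the sample, the types $(g_t,j)$ differ only in the common sign they give to the cubes $Q_e$ with $e\in C_{g_t}$. If $\exp(2\delta)-1<c$, Lemma~\ref{lem:model}(a) shows that the sign $z_t$ has strictly larger edge. So the trees at iteration $t$ are as claimed.

Let $u^{(v)}_j$ be the share of the clock weight at iteration $v$ that lies in the cubes $K_i$ with $i\equiv g_v+j\pmod{23}$. The mistake dichotomy of $h_v$ equals $\sigma_j$ on these cubes. So for $v\leq t$, \eqref{eq:update} gives
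\[r_v=\sigma\cdot u^{(v)}+O(\ell_v),\qquad u^{(v+1)}=\Phi(u^{(v)})+O(\ell_v).\]
Since $u^{(v)}=u^*+O(\delta)$, Proposition~\ref{prop:stable} applies for small $\delta$ and yields
\[\|u^{(v+1)}-u^*\|\leq\vartheta\|u^{(v)}-u^*\|+O(\ell_v).\]
We have $\|u^{(0)}-u^*\|=O(\varepsilon)$. Summing and using \eqref{eq:light}, we obtain
\[\sum_{v\leq t}|\alpha_v-\alpha|=O\Bigl(\sum_{v\leq t}\bigl(\|u^{(v)}-u^*\|+\ell_v\bigr)\Bigr)=O(\varepsilon).\]
For small $\varepsilon$ this is at most $\delta$, which closes the induction.
\end{proof}

We can now state the two main results. On the line, let $\NN(x)$ be the label of the sample point nearest to $x$, with ties resolved to the left.

\begin{theorem}\label{thm:line}
Let $d=1$ and $k\geq1$, and let $S$ be any admissible training set. Let $m$ be the number of label changes along the line, rounded up to the parity of $k$. Under every tie-breaking rule and for all $t$,
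\[\sup_{x\in\R}\Bigl|f_t(x)-\frac km\NN(x)\Bigr|\leq\frac{2m^3(m\log2+\log n)}{k(t+1)}\leq\frac{4n^4}{k(t+1)}.\]
In particular, every normalized margin converges to the maximum margin $k/m$. The order $1/t$ is exact on every such training set: at one of any two consecutive iterations $t$ and $t+1$, the supremum is at least $\theta/(\Delta(t+2))$.
\end{theorem}
\begin{proof}
Thresholds are midpoints, so every hypothesis has the same value at $x$ as at the nearest sample point. The supremum is thus $\max_i|\mar_{t,i}-\theta A_t|/A_t$. Proposition~\ref{prop:margins} bounds the numerator by $2m^2\Delta$, and Proposition~\ref{prop:steps} gives $A_t\geq\theta(t+1)$. The second inequality uses $m\leq n$ and $\Delta\leq2n$. The maximum margin is given by Lemma~\ref{lem:blocks}.

If $h_{t+1}$ errs on example $i$, then $\mar_{t+1,i}-\theta A_{t+1}$ and $\mar_{t,i}-\theta A_t$ differ by $(1+\theta)\alpha_{t+1}\geq\theta$. So one of them has absolute value at least $\theta/2$. Both $A_t$ and $A_{t+1}$ are at most $\Delta(t+2)/2$, which gives the lower bound.
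\end{proof}

\begin{theorem}\label{thm:plane}
Let $d\geq2$ and $k\geq1$. There is a distribution on $\R^d\times\{\pm1\}$, with a piecewise constant feature density and deterministic labels, for which the following holds. With probability $1-\exp(-\Omega(n))$, a sample of $n$ independent examples is admissible, has maximum margin $1/23$, and has these properties under every tie-breaking rule.
\begin{enumerate}
\item[(a)] For every $x$ in a fixed cube of positive volume,
\[\liminf_{t\to\infty}f_t(x)=-\frac1{69},\qquad\limsup_{t\to\infty}f_t(x)=\frac1{69}.\]
So the predicted label changes infinitely often throughout this cube.
\item[(b)] Some training examples have normalized margins with lower limit $9/69$ and upper limit $11/69$.
\item[(c)] The best mistake dichotomy is unique at every iteration, the weight vectors converge to a cycle of period $23$, and the minimum normalized margin converges to the maximum margin.
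\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mathcal D_\varepsilon$ with $\varepsilon$ as in Proposition~\ref{prop:follow}. Each corner has conditional probability $2\beta$ within its cube. By Hoeffding's inequality, applied to finitely many sets, the sample is typical with probability $1-\exp(-\Omega(n))$. Assume that it is. Since $\sum_t|\alpha_t-\alpha|<\infty$,
\[f_t(x)=\frac1{t+1}\sum_{v\leq t}h_v(x)+O(1/t).\]
By \eqref{eq:sweep}, the trees of one sweep sum to $Z_9$ on $Q_0$ and to $3+Z_9+Z_{15}$ on $Q_7$. Lemma~\ref{lem:model}(c) now gives (a) on $Q_0$ and (b) for the examples in $Q_7$.

Since $\sum_j\sigma_j=1$, the normalized margins in the clock cubes tend to $1/23$. Those in the light cubes have lower limits at least $5/69$ by Lemma~\ref{lem:model}(b). So the minimum tends to $1/23$. One sample point from each clock cube gives a chain with $23k$ label changes, along which each tree has at most $k$ sign changes. By Lemma~\ref{lem:blocks} the maximum margin is at most $1/23$. Hence it equals $1/23$ and no tree is correct on the whole sample. The cubes are disjoint, so the sample is admissible.

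Uniqueness of the best dichotomy is part of Proposition~\ref{prop:follow}. The light weights tend to $0$ by \eqref{eq:light}. The unnormalized weight of an example $i'$ in $K_i$ is a constant multiple of
\[q^{t/2}\,\omega^{g_t}_i\exp\Bigl(-\sum_{v<t}(\alpha_v-\alpha)\eta_{v,i'}\Bigr).\]
The series converges and $g_t$ has period $23$, so the weight vectors converge to a cycle.
\end{proof}

\section{Discussion}

For trees of any fixed size, the convergence asserted in \cite{sned} holds for all admissible training sets if and only if $d=1$. On the line we can also evaluate the expression proposed there for the limiting margin. Proposition~\ref{prop:margins} keeps every weight bounded away from zero. Dividing the identity $-\log w_{t+1,i}=\log n+\mar_{t,i}+\frac12\sum_{v\leq t}\log(1-r_v^2)$ by $A_t$ then gives
\[\lim_{t\to\infty}\frac{-\sum_{v\leq t}\log(1-r_v^2)}{\sum_{v\leq t}\log\frac{1+r_v}{1-r_v}}=\frac km.\]

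The closest precedent for Theorem~\ref{thm:line} is the analysis in \cite{rds} of hypotheses that each misclassify one example, which corresponds to $s=1$. That analysis proceeds through stable cycles. Our clock is a longer analogue of their golden ratio $3$-cycle, and the form \eqref{eq:update} of the update and the grouping of identically classified examples also come from that paper. Jiang \cite{jiang} related the long-run predictions of boosting on the line to the nearest neighbor rule. That concerns the sign of $F_t$, whereas Theorem~\ref{thm:line} determines its normalized value. Encoding initial weights by the multiplicities of examples is a device also used in \cite{wang}.

Theorem~\ref{thm:plane} complements the example of Wang \cite{wang}, in which the weights fail to cycle. In ours they do cycle, and the classifier still diverges. Examples of vanishing weight choose between trees whose edges become equal in the limit, and they reverse that choice after geometrically growing times. So a no-ties hypothesis, as used in \cite{bo}, has to require more than a unique best dichotomy at each iteration.

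We have not treated training sets on the line in which a point carries both labels; their maximum margin is zero. Nor do we claim that the polynomial factor in Theorem~\ref{thm:line} is the best possible.

\end{document}
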